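\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\mathrm{d}}

\title{\scshape Learning the Switching Rate Efficiently}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We consider tracking the best of $K$ experts under logarithmic loss, when neither the sample size $n$ nor the number of blocks $m\le n/2$ is known. We give a deterministic algorithm whose loss overhead exceeds the minimax value for known $n$ and $m$ by at most $\log m+2\log\log(n/m)+O(1)$, and whose running time is $O(nK+n\log^4n)$. Earlier algorithms with logarithmic excess take time about $n^{3/2}K$, and we show that every hidden Markov prior with such an excess needs about that many states. A second algorithm runs in time $O(nK)$ and loses a further $O(m(m/n)^{1/6})$. It removes the $m\log m$ term from the bound for the switch distribution without increasing the order of the running time.
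\end{abstract}

\section{Introduction}
A forecaster who is reliable this year may be useless the next. Anyone who combines forecasts must therefore be prepared to shift their trust, and must decide how readily to do so. The right switching rate is rarely known beforehand. We ask how much computation it takes to learn it.

Let $\Xi$ be a set of $K\ge2$ experts. In round $t$, expert $k$ predicts the outcome $x_t$ with a distribution $P_k(\cdot|x^{t-1})$, and we predict with a mixture $P(\cdot|x^{t-1})$ of these distributions. An expert sequence $\xi^n$ assigns probability $P_{\xi^n}(x^n)=\prod_tP_{\xi_t}(x_t|x^{t-1})$ to the data. Our \emph{overhead} with respect to $\xi^n$ is $\log P_{\xi^n}(x^n)-\log P(x^n)$. There are
\[
N(n,m):=K(K-1)^{m-1}\binom{n-1}{m-1}
\]
sequences with $m$ blocks, that is, with $m-1$ switches. If $n$ and $m$ are known, the minimax overhead is $\log N(n,m)$. We measure a bound by its \emph{excess} over this value.

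Fixed share, due to Herbster and Warmuth \cite{hw98}, takes $O(nK)$ time and has small excess provided that its switching rate is tuned to $m/n$. Koolen and De Rooij \cite{kr08,kr13} analyse two parameterless alternatives, both given by hidden Markov models (HMMs). The switch distribution, which originates in \cite{egr}, also takes $O(nK)$ time. If the last switch follows round $t_m$, its overhead is at most
\begin{equation}\label{eq:switch}
m\log2+m\log K+\log\binom{t_m+1}{m}+\log(m!).
\end{equation}
The run-length model avoids the last term, but pays about $2\log\log(n/m)$ per block and takes quadratic time.

Logarithmic excess is achieved by universal share \cite{vw,bousquet}, which integrates over the switching rate, again in quadratic time. Monteleoni and Jaakkola \cite{mj} replace the integral by $O(\sqrt n)$ rates when $n$ is known, and De Rooij and Van Erven \cite{re} refine such a grid on-line. To our knowledge the resulting exponent $3/2$ has not been lowered. Time has also been traded against overhead for large or parametric classes of experts \cite{sm,gll,gg}, but those bounds lose at least a constant per switch.

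\subsection*{Overview}
Table~\ref{tab} compares these results with ours. Our main algorithm, \emph{tournament share}, has an excess that is, up to a constant, no larger than that of universal share. Its running time is of the same order as that of fixed share as soon as $K\ge\log^4n$.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{lll}
\hline
Method & Bound on the excess & Running time\\
\hline
Switch distribution \cite{kr08} & $m\log m+O(m+\log n)$ & $O(nK)$\\
Run-length model \cite{kr08} & $2m\log\log(n/m)+O(m+\log n)$ & $O(n^2K)$\\
Geometric grid of rates (folklore) & $O(m+\log\log n)$ & $O(nK\log n)$\\
Universal share \cite{vw,bousquet} & $\frac12\log(nm)+O(1)$ & $O(n^2K)$\\
Fixed grid, $n$ known \cite{mj} & $\frac12\log(nm)+O(1)$ & $O(n^{3/2}K)$\\
On-line grid \cite{re} & $O(\log n)$ & $O(n^{3/2}K\log n)$\\
\hline
Tournament share & $\log m+2\log\log(n/m)+O(1)$ & $O(nK+n\log^4n)$\\
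Lazy share & the same, plus $O(m(m/n)^{1/6})$ & $O(nK)$\\
\hline
\end{tabular}
\caption{Excess for $m\le n/2$, and running time. The mixtures over rates are taken in the form that does not switch from an expert to itself.}\label{tab}
\end{table}

In Section~\ref{sec:trackers} we describe two cheap ways to follow a single rate. The first turns the work it performs into a margin in its loss bound. The second spends margin to save work. Tournament share, in Section~\ref{sec:tour}, starts from about $\sqrt n$ rates and uses the margin of a rate that has done much work to dispense with its neighbours. Section~\ref{sec:lazy} gives the simpler algorithm \emph{lazy share}. In Section~\ref{sec:lower} we show that our excess is nearly optimal and out of reach of small HMMs. In Section~\ref{sec:ext} we replace $n$ by $t_m$, as in \eqref{eq:switch}.

\section{Trackers}\label{sec:trackers}
To compete with the best expert sequence, our weights need only dominate a maximum over sequences, whereas a Bayesian mixture computes a sum. This section develops ways to use the difference.

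\paragraph{Notation}
Logarithms are natural and implied constants are absolute. For nonnegative vectors indexed by $\Xi$, products, maxima and inequalities are componentwise, and a scalar may stand for a constant vector. We write $|u|$ for the sum and $\|u\|$ for the largest of the entries of $u$. Running time is the total number of real arithmetic operations, comparisons and evaluations of elementary functions used to produce the mixture weights.

Our mixture weights will be positive. We may assume that in every round some expert gives the outcome positive probability, as otherwise there is nothing to prove. Put
\[
r_t(k):=\frac{P_k(x_t|x^{t-1})}{P(x_t|x^{t-1})},\qquad R(\xi^t):=\prod_{i=1}^tr_i(\xi_i).
\]
The overhead with respect to $\xi^n$ is $\log R(\xi^n)$.

\paragraph{Rates}
As in \cite{re} we use an arcsine parametrisation. With $\theta\in[0,1]$ we associate the rate $\alpha:=\sin^2(\pi\theta/4)\in[0,\frac12]$ and $\beta:=\alpha/(K-1)$. A sequence $\xi^t$ with $s$ switches and $s'=t-1-s$ repetitions has prior probability $\pi_\theta(\xi^t):=K^{-1}\beta^s(1-\alpha)^{s'}$. Define
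\[
V^\theta_t(k):=\max_{\xi^t:\,\xi_t=k}\pi_\theta(\xi^t)R(\xi^{t-1}).
\]
Since $\beta\le1-\alpha$, these vectors obey the Viterbi recursion
\[
V^\theta_1=1/K,\qquad V^\theta_{t+1}=S(V^\theta_tr_t),\qquad\text{where } S(u):=\max\{(1-\alpha)u,\ \beta\|u\|\}.
\]
The map $S$ is monotone and positively homogeneous. Raising small weights to a floor is also the basis of the projection updates in \cite{hw01,rh}.

\paragraph{Cells}
For $\ell\ge1$, \emph{octave} $\ell$ is the interval $(2^{-\ell},2^{1-\ell}]$. Halving it $j$ times gives its \emph{cells} of depth $j$, which are open on the left and have width $2^{-\ell-j}$. The cells of depth $d:=\lfloor\ell/6\rfloor$ are called \emph{arenas}. We put $\eps:=4^{-d}$. For $\theta$ in octave $\ell$,
\begin{equation}\label{eq:alpha}
4^{-\ell}/2\le\alpha\le3\cdot4^{-\ell}\le3\eps^6.
\end{equation}

\begin{definition}
A \emph{tracker} for $\theta$ holds, before round $t$, a vector $v_t\ge0$ and \emph{cash} $c_t\ge0$. Its \emph{capital} is $|v_t|+c_t$. It is \emph{self-financing} if $|v_{t+1}|+c_{t+1}\le|v_tr_t|+c_t$. It has \emph{margin} $\gamma$ if $v_t\ge e^\gamma V_t^\theta$.
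\end{definition}

Cash is weight that follows our own prediction, like the weight of a sleeping expert in \cite{cv}.

\subsection{Sparse Trackers}
A \emph{sparse} tracker holds no cash. In round $t$ it forms $u=v_tr_t$ and picks a \emph{leader} that maximises $u$. The other experts $k$ with $(1-\alpha)u(k)\ge\beta\|u\|$ are its \emph{contenders}. If there are $a_t$ of them, it sets
\[
v_{t+1}:=e^{\beta a_t}S(u).
\]

\begin{lemma}\label{lem:sparse}
We have $|S(u)|\le(1-\beta a_t)|u|$. Hence a sparse tracker is self-financing, and its margin grows by $\beta a_t$ in round $t$.
\end{lemma}
\begin{proof}
The leader and the contenders together receive at most $(1-\alpha)|u|$. The other experts receive $(K-1-a_t)\beta\|u\|\le(\alpha-\beta a_t)|u|$ in total. The remaining claims follow from $e^y(1-y)\le1$ and from the monotonicity and homogeneity of $S$.
\end{proof}

\subsection{Lazy Trackers}
A \emph{lazy} tracker follows a linear recursion most of the time, so that many such trackers can be updated together. It requires $\theta>0$ and $d\ge1$, and it has a horizon $T\ge3$. Put $\nu:=K\beta\le2\alpha$ and $B:=\lfloor\eps^2/\nu\rfloor$. By \eqref{eq:alpha} we have $B\ge1$, and so $B\ge\eps^2/(4\alpha)$.

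To make a tracker with a positive vector lazy, we give it a \emph{grant} of $1/T$. We then divide its capital between vector and cash in the ratio $1:\eps$, rescaling the vector. From then on it works in \emph{phases}.

A phase starts in some round $t_0$ with $|v_{t_0}|=U$ and $c_{t_0}=\eps U$. Put $b:=(1+\eps)^2\beta U$, and initialise a \emph{monitor} $z_{t_0}:=v_{t_0}$. The phase ends with round $t$ if $\|z_tr_t\|>(1+\eps)U$, which we call an \emph{alarm}, or if $t$ is its $B$th round. If it does not end, then
\begin{equation}\label{eq:lazy}
v_{t+1}:=v_tr_t+b,\qquad z_{t+1}:=\max\{z_tr_t,b\},\qquad c_{t+1}:=c_t-Kb.
\end{equation}
If it ends, put $U':=(|v_tr_t|+c_t)/(1+\eps)$. The next phase starts with cash $\eps U'$ and with the multiple of $S(v_tr_t)$ whose sum is $U'$.

\begin{lemma}\label{lem:lazy}
A lazy tracker is self-financing. Suppose that it had margin $\gamma$ before it was made lazy, that it runs for at most $T$ rounds, and that its capital never exceeds $T$. Let $\Delta$ be the width of its arena. Then it always has margin
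\[
\gamma-54T\Delta^2-3\eps\log T,
\]
and it goes through $O(\eps^2T+\eps^{-1}\log T)$ phases.
\end{lemma}
\begin{proof}
Consider round $t=t_0+\tau$ of a phase. The cash spent so far is $\sigma U$, where
\[
\sigma:=(1+\eps)^2\tau\nu\le2\eps^2\le\eps/2.
\]
So the cash stays positive, and the tracker is self-financing by construction.

Let $\gamma_0$ be the margin at the start of the phase, and put $\bar V_t:=e^{\gamma_0}V_t^\theta$. We claim that
\begin{equation}\label{eq:inv}
\bar V_t\le z_t\le v_t\qquad\text{and}\qquad\bar V_t\le(1-\nu)^\tau v_t.
\end{equation}
This holds for $\tau=0$. Suppose it holds in round $t$ and the phase continues. Then $\beta\|\bar V_tr_t\|\le b/(1+\eps)$, and the first chain carries over to $t+1$. Next, $1-\alpha=1-\nu+\beta$ gives $S(u)\le(1-\nu)u+\beta\|u\|$. Therefore
\[
\bar V_{t+1}\le(1-\nu)^{\tau+1}v_tr_t+b/(1+\eps)\le(1-\nu)^{\tau+1}v_{t+1},
\]
where we used $(1-\nu)^B\ge1-\eps^2\ge1/(1+\eps)$. This proves \eqref{eq:inv}.

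Now let the phase end with round $t$, and put $\rho:=|v_tr_t|/U$. By \eqref{eq:inv} and $|S(u)|\le|u|$, the next phase starts with margin $\gamma_0+\tau\nu+\log(U'/U)-\log\rho$. The weighted inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\frac{U'}{U}=\frac{\rho+\eps-\sigma}{1+\eps}\ge\rho^{1/(1+\eps)}(1-\sigma/\eps)^{\eps/(1+\eps)}.
\end{equation}
Since $\eps\le1/4$, we have $-\eps\log(1-\sigma/\eps)\le\sigma/(1-2\eps)\le(1+9\eps)\tau\nu$. So the phase lowers the margin by at most $9\eps\tau\nu+\eps\log(U'/U)$.

The logarithms telescope to at most $2\log T$, since the capital starts at $1/T$ or more and never exceeds $T$. The initial rescaling costs at most $\eps$. The total decrease is thus at most $18\eps\alpha T+3\eps\log T$, and $\eps\alpha\le3\Delta^2$ by \eqref{eq:alpha}.

It remains to count phases. At an alarm, $\rho>1+\eps$ by \eqref{eq:inv}, and the equality in \eqref{eq:amgm} gives $U'/U\ge1+2\eps/5\ge e^{\eps/3}$. At most $T/B\le4\alpha T/\eps^2$ phases end without an alarm, and each has $U'/U\ge2\eps/5\ge e^{-1/\eps}$. Telescoping again, there are at most $(3/\eps)(2\log T+4\alpha T/\eps^3)$ alarms. Now use $\alpha\le3\eps^6$.
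\end{proof}

\section{Tournament Share}\label{sec:tour}
We first define the algorithm, then bound its loss, and finally show how to implement it.

\subsection{Definition}
\paragraph{Epochs}
Fix a sufficiently large power of two $T_0$. It is an absolute constant, and we use its size without further comment. For $T=2T_0,4T_0,\ldots$, \emph{epoch} $T$ consists of the rounds $T/2<t\le T$. Let $h=2^{-g}$ be the largest power of two with $h\le1/(\sqrt T\log T)$, and put $\zeta:=55/\log^2T$. The \emph{grid} of the epoch is $\{0,h,2h,\ldots,1\}$. At the start of the epoch there is a tracker for every grid point.

\paragraph{Prediction}
Let $\mu$ be the distribution on $[0,1]$ that has an atom of mass $\frac12$ at $1$ and spreads mass $1/(2\ell(\ell+1))$ uniformly over octave $\ell$. Its density is at least $\frac13$. The \emph{hat function} of a grid point is $1$ at that point, $0$ at the other grid points and linear in between. Let $\mu_\theta$ be the $\mu$-integral of the hat function of $\theta$.\footnote{These integrals take $O(1/h)$ time to compute. For the interval $[0,h]$, use $\sum_{\ell\ge1}2^{-\ell}/(\ell(\ell+1))=1-\log2$.} Then $\sum_\theta\mu_\theta=1$, $\mu_1\ge\frac12$ and $\mu_\theta\ge h/6\ge4/T$.

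Trackers may be eliminated during an epoch. Put
\[
w_t:=\sum_{\theta\text{ surviving}}\mu_\theta v_t^\theta.
\]
We mix the experts in proportion to a vector that agrees with $w_t$ in every component up to a factor $\exp(\pm T^{-2})$.

\paragraph{The Tournament}
The trackers for $0$ and $1$ are always sparse and take no part in what follows. An octave is \emph{slow} if its arenas have width at most $h$, and \emph{fast} otherwise. Trackers in slow octaves are made lazy, with horizon $T$, at the start of the epoch.

The remaining trackers start sparse and \emph{in play}, each holding the cell of width $h$ that contains it. The \emph{credit} of such a tracker is the sum of its $\beta a_t$ over the epoch so far. A cell of width $\Delta$ has \emph{price}
\[
60(T\Delta^2+\log T).
\]
After each round we apply the following rule as often as possible, one tracker at a time.
\begin{quote}
If the credit of a tracker in play has reached the price of the parent of its cell, it tries to claim that parent. If the parent has been claimed before in this epoch, the tracker is eliminated. Otherwise the parent becomes its cell.
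\end{quote}
A tracker that claims an arena is a \emph{winner} and is no longer in play. It is made lazy if $d\ge1$, and stays sparse if $d=0$. Thus every arena contains at most one lazy tracker.

\paragraph{Changing Epochs}
For a surviving $\theta$ put $\hat v_t^\theta:=v_t^\theta$. For an eliminated $\theta$ put
\[
\hat v_t^\theta:=\eta(\theta)w_t,\qquad\text{where }\eta(\theta):=T^{-2}+2e^{-T(1-\theta)^2/2}.
\]
After round $T$ we discard all cash and interpolate $\theta\mapsto\hat v_{T+1}^\theta$ linearly between the grid points. The trackers of the next epoch start with $e^{2\zeta}$ times the values of this interpolant.

In the first $T_0$ rounds we simply run sparse trackers on the grid of the first epoch, starting from $v_1=1/K$, and use $w_t$ exactly.

\subsection{A Loss Bound}
\begin{theorem}\label{thm:main}
For all $n$, all data $x^n$ and all expert sequences $\xi^n$, the overhead of tournament share is at most $-\log\int\pi_\theta(\xi^n)\,\mu(\dif\theta)+\log4$. If $\xi^n$ has $m\le n/2$ blocks, this is at most
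\[
\log N(n,m)+\log m+2\log\log\frac nm+O(1).
\]
\end{theorem}
\noindent The proof uses three lemmas. They bound the capital, the cost of using a grid, and the cost of elimination.

\begin{lemma}\label{lem:capital}
We always have $\sum_\theta\mu_\theta\hat v_t^\theta\le e^\zeta w_t$ and $|w_tr_t|\le3$. During epoch $T$, no tracker has capital above $T$.
\end{lemma}
\begin{proof}
The first claim follows from
\[
\sum_{\theta<1}\mu_\theta\eta(\theta)\le T^{-2}+2e^{-T/8}+h\sum_{i\ge1}e^{-T(ih)^2/2}=O(T^{-1/2}),
\]
which is less than $\zeta$.

Let $\Phi$ be the $\mu_\theta$-weighted sum of the capitals of the surviving trackers. Initially $\Phi=1$. Our prediction rule gives $|w_tr_t|\le\exp(2T^{-2})|w_t|$. The trackers are self-financing, so the rounds of an epoch together multiply $\Phi$ by at most $e^{1/T}$. The grants of an epoch add at most $1/T$.

The grids are nested, so the weighted sum of the interpolant equals its $\mu$-integral on the old grid and on the new one. A change of epoch therefore multiplies $\Phi$ by at most $e^{3\zeta}$. The sum of $3\zeta+2/T$ over all epochs tends to zero as $T_0$ grows. Hence $\Phi\le2$ at all times, and the other two claims follow.
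\end{proof}

For a fixed sequence $\xi^t$ with $t\le T+1$, we write $F(\theta):=\pi_\theta(\xi^t)R(\xi^{t-1})$. This is a constant multiple of $\alpha^s(1-\alpha)^{s'}$, with $s+s'\le T$.

\begin{lemma}\label{lem:interp}
Let $\bar F$ be the linear interpolant of $F$ on the grid. Then $F\le e^\zeta\bar F$.
\end{lemma}
\begin{proof}
For $f(y)=\sin^{2s}y\,\cos^{2s'}y$ we have
\[
f''/f=2s(2s-1)\cot^2y+2s'(2s'-1)\tan^2y-8ss'-2(s+s').
\]
The first two terms are nonnegative, and if $s,s'\ge1$ their sum is at least $2(2s-1)(2s'-1)$. In all cases $f''\ge-6(s+s')f$, and so $F''\ge-4TF$.

On a grid interval $[a,a+h]$, let $M$ be the maximum of $F$ and $M_0$ the larger of its two end values. Then
\[
F(\theta)\le\bar F(\theta)+2TM(\theta-a)(a+h-\theta).
\]
It follows that $M\le M_0+TMh^2/2$, so $M\le2M_0$. Also $M_0(\theta-a)(a+h-\theta)\le h^2\bar F(\theta)$. Hence $F\le(1+4Th^2)\bar F\le e^\zeta\bar F$.
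\end{proof}

\begin{lemma}\label{lem:dom}
Every tracker enters each epoch with margin $0$. In epoch $T$ we have $V_t^\theta\le e^\zeta\hat v_t^\theta$ for all grid points $\theta$ and all $T/2<t\le T+1$.
\end{lemma}
\begin{proof}
The first claim holds for the first epoch by Lemma~\ref{lem:sparse}. By Lemma~\ref{lem:interp}, the second claim at $t=T+1$ implies the first claim for the next epoch. So it suffices to derive the second claim from the first.

\emph{Survivors.} A sparse tracker has margin $0$, and indeed margin equal to its credit. By Lemmas~\ref{lem:lazy} and~\ref{lem:capital}, a survivor that has claimed a cell of width $\Delta$ has margin
\begin{equation}\label{eq:spare}
6T\Delta^2+6\log T,
\end{equation}
even if it has become lazy. In a slow octave $\ell+d\ge g$, so $\eps=O(h^{2/7})$. A tracker there loses at most $54Th^2+3\eps\log T\le\zeta$. This settles the claim for survivors.

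\emph{Eliminated points.} Fix $\xi^t$ with $\xi_t=k$. We must show that $F(\theta)\le\eta(\theta)w_t(k)$ for each eliminated $\theta$. Note that a survivor $\theta'$ with margin $\gamma$ satisfies
\begin{equation}\label{eq:surv}
F(\theta')\le e^{-\gamma}w_t(k)/\mu_{\theta'}.
\end{equation}

Suppose first that $s>s'$. Since $\alpha\le\frac12$ and $t-1\ge T/2$,
\[
(2\alpha)^s(2-2\alpha)^{s'}\le\bigl(4\alpha(1-\alpha)\bigr)^{(t-1)/2}=\cos^{t-1}\frac{\pi(1-\theta)}2\le e^{-T(1-\theta)^2/2}.
\]
Now $F(\theta)$ is $F(1)$ times the left-hand side, and $F(1)\le2w_t(k)$ by \eqref{eq:surv}. This settles the first case.

Suppose next that $s\le s'$. Then $q^s(1-q)^{s'}$ attains its maximum over $[0,1]$ at some $q\le\frac12$. Put $F^*:=\max_{[0,1]}F$. Take the largest claimed cell that contains $\theta$. Let $\Delta$ be its width and $\theta'$ its claimant, with rate $\alpha'$. The claimant survives, since it could only have been eliminated at a larger claimed cell. Put
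\[
Z:=\frac{\alpha^2}{\alpha'}+\frac{(1-\alpha)^2}{1-\alpha'}=1+\frac{(\alpha-\alpha')^2}{\alpha'(1-\alpha')}.
\]
Write $y=\pi\theta/4$ and $y'=\pi\theta'/4$. Both points lie in one octave, so $y\le2y'$ and $\sin(y+y')\le\frac32\sin2y'$. Hence
\[
Z-1=\frac{4\sin^2(y-y')\sin^2(y+y')}{\sin^22y'}\le9(y-y')^2\le6\Delta^2.
\]
With $q:=\alpha^2/(\alpha'Z)$ we have
\[
\Bigl(\frac{\alpha^2}{\alpha'}\Bigr)^s\Bigl(\frac{(1-\alpha)^2}{1-\alpha'}\Bigr)^{s'}=Z^{s+s'}q^s(1-q)^{s'}.
\]
Together with \eqref{eq:spare} and \eqref{eq:surv}, this shows that every eliminated $\theta$ satisfies
\begin{equation}\label{eq:cs}
F(\theta)^2\le e^{6T\Delta^2}F(\theta')F^*\le T^{-5}w_t(k)F^*.
\end{equation}

By Lemma~\ref{lem:interp}, some grid point has $F\ge F^*/2$. If it survives, \eqref{eq:surv} gives $F^*\le Tw_t(k)$. If it is eliminated, \eqref{eq:cs} gives $F^*\le4T^{-5}w_t(k)$. In both cases, substitution in \eqref{eq:cs} yields $F(\theta)\le T^{-2}w_t(k)$.
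\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $t=n$. The three lemmas give
\[
\int F\,\dif\mu\le e^\zeta\sum_\theta\mu_\theta F(\theta)\le e^{2\zeta}\sum_\theta\mu_\theta\hat v_n^\theta(\xi_n)\le e^{3\zeta}w_n(\xi_n).
\]
This also holds for $n\le T_0$, when all trackers survive with margin $0$. Multiplying by $r_n(\xi_n)$, we obtain $R(\xi^n)\int\pi_\theta(\xi^n)\,\mu(\dif\theta)\le3e^{3\zeta}\le4$.

Now let $m\le n/2$, and let $\theta^*=\Theta(\sqrt{m/n})$ have rate $\alpha^*=m/n$. We use the standard estimate $\binom nm(\alpha^*)^m(1-\alpha^*)^{n-m}\ge1/\sqrt{8m}$ \cite[Lemma 17.5.1]{ct}, and bound the Kullback--Leibler divergence by the $\chi^2$ divergence. This gives
\[
N(n,m)\pi_\theta(\xi^n)=\frac{\alpha^*}{\alpha}\binom nm\alpha^m(1-\alpha)^{n-m}\ge\frac{\alpha^*}{\alpha\sqrt{8m}}\exp\Bigl(-\frac{n(\alpha-\alpha^*)^2}{\alpha(1-\alpha)}\Bigr).
\]
So for $\theta$ within a factor $4$ of $\theta^*$,
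\begin{equation}\label{eq:local}
-\log\pi_\theta(\xi^n)\le\log N(n,m)+\tfrac12\log m+O\bigl(1+n(\theta-\theta^*)^2\bigr).
\end{equation}
On $J:=[\theta^*-\theta^*/(2\sqrt m),\,\theta^*]$ the last term is $O(1)$. The density of $\mu$ is $\Theta\bigl(1/(\theta\log^2(2/\theta))\bigr)$, so
\begin{equation}\label{eq:mass}
-\log\mu(J)\le\tfrac12\log m+2\log\log(n/m)+O(1).
\end{equation}
Restricting the integral to $J$ completes the proof.
\end{proof}

For any number of blocks, including $m>n/2$, the tracker for $\theta=1$ alone shows that the overhead is at most
\begin{equation}\label{eq:crude}
\log K+(m-1)\log(K-1)+n\log2+O(1).
\end{equation}

\subsection{Complexity}
\begin{theorem}\label{thm:time}
Tournament share can predict the first $n$ outcomes in time $O(nK+n\log^4n)$, for every $n$.
\end{theorem}
\noindent We need two data structures. The first holds the lazy trackers, using the standard device of deferred updates.

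\begin{lemma}\label{lem:list}
If each arena contains at most one lazy tracker, then all lazy trackers of epoch $T$, and their contribution to $w_t$, can be maintained in total time $O(KT)$.
\end{lemma}
\begin{proof}
For each expert we need the sum over trackers of $\mu_\theta v_t^\theta$. To detect alarms we also need the maximum over trackers of the scaled monitors $z_t/((1+\eps)U)$. After scaling $b$ in the same way, both recursions in \eqref{eq:lazy} act on pairs by
\[
(y,b)\mapsto(r_t(k)y\oplus b,\ b),
\]
where $\oplus$ is $+$ or $\max$. Any succession of rounds acts as $(y,b)\mapsto(\kappa y\oplus\kappa'b,\ b)$, with $\kappa,\kappa'\ge0$ independent of the tracker. Such maps compose in constant time, and they commute with the componentwise $\oplus$ of pairs.

Keep the trackers in a list in order of decreasing $\theta$. For each expert and each of the two operations, a node stores its own pair, the $\oplus$ of the pairs from itself to the end of the list, and a map still to be applied to all later nodes. A round is applied to the head only, in time $O(K)$. To access, insert or delete at position $i$, we push the pending maps down that far and recompute the aggregates on the way back. This costs $O(Ki)$.

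The head shows whether there is an alarm. If so, we walk down to the first tracker that raises it, remove that tracker, and repeat. Phases that reach length $B$ are found in a table indexed by round. All trackers whose phases end are removed before the round is applied, and are reinserted afterwards with their new values.

There are $O(2^d)$ lazy trackers with a given $d$, and they occupy positions $O(2^d)$. Also $d\le(g+1)/6$. By Lemma~\ref{lem:lazy} the accesses cost, up to a constant factor,
\[
K\sum_{d\le(g+1)/6}4^d\bigl(16^{-d}T+4^d\log T\bigr)=O\bigl(KT+Kh^{-2/3}\log T\bigr)=O(KT).\qedhere
\]
\end{proof}

The second structure will hold the sparse trackers that have no contenders. It combines a tree of summaries, in the spirit of \cite{bs}, with Carath\'eodory's reduction of a measure to few atoms, as used for instance in \cite{ll}.

\begin{lemma}\label{lem:pool}
Consider nonnegative masses $M_\theta$, initially zero, at the grid points of the fast octaves. A \emph{tick} multiplies every $M_\theta$ by $c\alpha$, or every $M_\theta$ by $c(1-\alpha)$, for some common $c>0$. We can perform $T$ ticks in time $O(T\log^4T)$, plus $O(\log^3T)$ for each mass that is read or changed. Within this time we can report $\sum M_\theta\alpha$ and $\sum M_\theta(1-\alpha)$ once per tick, up to a factor $\exp(\pm T^{-2})$.
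\end{lemma}
\begin{proof}
The product of the multipliers so far has the form $c\alpha^i(1-\alpha)^{i'}$. We store every mass divided by this product, so a tick only changes $c$, $i$ and $i'$.

Put $p:=\lceil\log T\rceil$. Every cell of width at least $h$ stores a nonnegative measure on at most $p$ of its grid points. It is stored in the same format and so undergoes the same ticks. A cell of width $h$ stores the true mass. To \emph{rebuild} a larger cell, we add the measures of its two children and reduce the sum to at most $p$ atoms, preserving the integrals of all polynomials in $\alpha$ of degree below $p$.

A rebuild takes time $O(p^2)$. Indeed, for distinct $\alpha_0,\ldots,\alpha_p$, the divided difference coefficients $1/\prod_{l\ne i}(\alpha_i-\alpha_l)$ annihilate these polynomials and have both signs. Subtracting the largest multiple of them that keeps the masses nonnegative removes an atom. We then bring in the next atom and update the coefficients in time $O(p)$.

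We rebuild the cells of depth $j$ whenever the number of ticks is a multiple of $2^j$. After a change of mass we rebuild the ancestors of the point. In both cases we work from the bottom up. Each octave and depth accounts for at most $T$ scheduled rebuilds, which gives the stated times. The reports are computed from the measures of the octaves.

For the accuracy, consider a cell of depth $j$. Since its last rebuild, its children have not been rebuilt and there have been fewer than $2^j$ ticks. So a report for the cell and the sum of the reports for its children are integrals of one function $\psi$ against two measures with equal moments below degree $p$. Up to a constant, $\psi$ is a product of at most $2^j$ factors $\alpha$ or $1-\alpha$.

Let $\bar\alpha\le\frac12$ be the largest rate in the cell. On the cell, $\alpha/\bar\alpha\ge(1+2^{-j})^{-2}$. Hence $\psi(\alpha)/\psi(\bar\alpha)$ is at least $e^{-2}$. It also equals $\prod_i(1+y_i)$, where each $y_i$ is a constant multiple of $\alpha-\bar\alpha$ and $\sum|y_i|\le2$. Dropping the terms of degree $p$ and higher causes a relative error of at most $e^2\sum_{i\ge p}2^i/i!\le T^{-3}$. The two integrals therefore agree up to a factor $\exp(\pm3T^{-3})$. These factors accumulate over $O(\log T)$ depths.
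\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
It suffices to show that epoch $T$ costs $O(KT+T\log^4T)$. Its initialisation, its first round and the bookkeeping of claims cost $O(K/h)$. Lemma~\ref{lem:list} covers the lazy trackers. At most seven sparse trackers are not in play: those for $0$ and $1$, and five winners with $d=0$. We update these directly. It remains to treat the trackers in play.

\emph{Individual updates.} We represent a vector by the weights of its leader and contenders, and by the common \emph{floor} weight of the other experts. In each round we build a single max-heap on $r_t$, in time $O(K)$. Now $\|v_tr_t\|$ is the largest of the listed products and the floor times $\|r_t\|$. An unlisted expert becomes leader or contender exactly when $r_t(k)$ reaches a certain threshold. The heap lists the experts that reach it in time proportional to their number, and each of them is the leader or a contender. So an update costs $O(1+a_{t-1}+a_t)$. This includes the contribution to $w_{t+1}$, since the floors can be summed as scalars.

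\emph{The pool.} Put $q:=\beta/(1-\alpha)$. After the first round of the epoch, any two entries of $v_t$ have ratio at least $q$. Suppose that $a_t=0$, with leader $k_0$. Then $v_t(k)r_t(k)<q\,v_t(k_0)r_t(k_0)$ for all $k\ne k_0$, so $k_0$ is the unique maximiser of $r_t$. Thus all trackers without contenders have the same leader $k_0$. Their next vectors are proportional to $1-\alpha$ at $k_0$ and $\beta$ elsewhere.

Put $D:=\lceil\log^3T\rceil$ and cut the epoch into periods of $D$ rounds. At the end of each period, all trackers in play without contenders enter the \emph{pool}. We store their masses $\mu_\theta|v_t^\theta|$ as in Lemma~\ref{lem:pool}. The two reports give their contribution to $w_t$ with the required accuracy. A round affects the pool in one of two ways.
\begin{itemize}
\item Suppose the common leader $k_0$ is the unique maximiser of $r_t$. Then no member has contenders, and each mass is multiplied by $(1-\alpha)r_t(k_0)$.
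\item Otherwise let $k_1\ne k_0$ maximise $r_t$. A member has no contenders exactly when $r_t(k_0)<q^2r_t(k_1)$ and $r_t(k)<q\,r_t(k_1)$ for all $k\ne k_0,k_1$. In that case its mass is multiplied by $\beta r_t(k_1)$. The test takes constant time after $O(K)$ shared work, and it is monotone in $\theta$. Using a priority queue, we remove the member with the smallest $\theta$ for as long as it fails the test. The removed members are updated individually.
\end{itemize}
In both cases the remaining members undergo one tick, and their credits do not change.

\emph{The cost of one tracker.} Let $A$ be the sum of a tracker's $a_t$ while it is in play. It is outside the pool only in the first period, in periods in which it has a contender, and in the periods directly after those. It enters and leaves at most once per period. So it costs
\begin{equation}\label{eq:cost}
O\bigl(D+A+\min\{T,DA\}\bigr).
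\end{equation}
Let $I$ be the last cell strictly inside its arena that it holds, say of depth $j$ in octave $\ell$. Different trackers have different cells $I$. The tracker leaves play when $\beta A$ reaches the price of the parent of $I$, and one round adds less than $K$ to $A$. By \eqref{eq:alpha},
\[
A=O(KT\lambda_I),\qquad\text{where }\lambda_I:=4^{-j}+4^\ell\,\frac{\log T}{T}.
\]

\emph{Summation.} A fast octave has $\ell<6g/7$, and it has fewer than $2^{g-\ell+1}$ cells of width at least $h$. Therefore
\[
\sum_I\lambda_I^{4/7}\le\sum_{\ell\ge1}\ \sum_{j\ge\lfloor\ell/6\rfloor}2^{-j/7}+\sum_{\ell<6g/7}2^{g+1+\ell/7}\Bigl(\frac{\log T}T\Bigr)^{4/7}=O(1).
\]
Here the first sum converges. The second is $O(2^{55g/49}T^{-4/7}\log T)$, which is $O(T^{-1/98}\log^3T)$.

It follows that $\sum_I\lambda_I=O(1)$ as well, so the terms $A$ in \eqref{eq:cost} sum to $O(KT)$. The terms $D$ sum to $O(D/h)=O(T)$. Since $\min\{1,y\}\le y^{4/7}$, the last terms sum to $O(T(KD)^{4/7})$. Finally, $(KD)^{4/7}\le K+D^{4/3}=O(K+\log^4T)$.
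\end{proof}

\section{Lazy Share}\label{sec:lazy}
The term $n\log^4n$ is due to the pool. We can avoid it, at a small cost per switch, by appointing the winners in advance.

\subsection{Definition}
\emph{Lazy share} retains only $0$ and those grid points that are right endpoints of arenas. These include all grid points of the slow octaves, and the retained sets of successive epochs are nested. Hat functions and interpolation now refer to the retained points. The tracker for $0$ and the five trackers with $d=0$ are sparse. All others are made lazy at the start of each epoch. No tracker is eliminated, and everything else is as before.

\subsection{A Loss Bound}
\begin{theorem}\label{thm:lazy}
Lazy share predicts the first $n$ outcomes in time $O(nK)$. Its overhead with respect to any $\xi^n$ with $m\le n/2$ blocks is at most
\[
\log N(n,m)+\log m+2\log\log\frac nm+O\Bigl(1+m\Bigl(\frac mn\Bigr)^{1/6}\Bigr).
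\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:capital} and \eqref{eq:crude} hold with the same proofs, and Lemma~\ref{lem:list} gives the running time. By \eqref{eq:crude} we may assume $n>T_0$.

We first check, by induction, that trackers in slow octaves enter each epoch with margin $0$, and that so do all new trackers. As in Lemma~\ref{lem:dom}, a tracker in a slow octave loses at most $\zeta$ in the epoch, which the factor $e^{2\zeta}$ restores. An octave that is slow was slow in all earlier epochs. A new point lies between two old points at distance $h$, each of which is $0$ or lies in a slow octave. So it starts with margin $0$ by Lemma~\ref{lem:interp}.

Summing Lemma~\ref{lem:lazy} over the epochs, we find that in round $n$ each tracker for $\theta>0$ has margin $-O(n\Delta^2+\eps\log^2n)$, where $\Delta$ is the width of its arena.

Take $\theta^*$ and $J$ as in the proof of Theorem~\ref{thm:main}. Let $G$ be the set of retained points whose hat functions do not vanish identically on $J$. Then $\sum_{\theta\in G}\mu_\theta\ge\mu(J)$. All powers of two in $[h,1]$ are retained and $\theta^*\ge2h$, so the points of $G$ are within a factor $4$ of $\theta^*$. For these points,
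\[
\eps=O\bigl((m/n)^{1/6}\bigr),\qquad n\Delta^2=O\bigl(m(m/n)^{1/6}\bigr),\qquad|\theta-\theta^*|=O\bigl(n^{-1/2}+\Delta\bigr).
\]
Also $\eps\log^2n$ is at most $\eps m$ if $m\ge\log^2n$, and is $O(1)$ otherwise. Thus both the loss of margin and the last term of \eqref{eq:local} are at most some $E=O(1+m(m/n)^{1/6})$. We obtain
\[
R(\xi^n)\,e^{-E}\sum_{\theta\in G}\mu_\theta\pi_\theta(\xi^n)\le|w_nr_n|\le3,
\]
and the theorem follows from \eqref{eq:local} and \eqref{eq:mass}.
\end{proof}

The additional term is $O(1)$ for $m\le n^{1/7}$, and it is $o(m)$ whenever $m=o(n)$. In contrast, the excess of the run-length bound per block grows with $n/m$.

\section{Lower Bounds}\label{sec:lower}
In this section the outcome space is $\Xi$, and expert $k$ always predicts outcome $k$ with certainty. On the data $\xi^n$, the overhead with respect to $\xi^n$ is then $-\log P(\xi^n)$.

\subsection{The Excess}
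If a strategy has excess at most $\delta(m)$ for sequences with $m$ blocks, then $\sum_me^{-\delta(m)}\le1$, because its probabilities sum to one. So each range $M<m\le2M$ contains an $m$ with $\delta(m)\ge\log m-\log2$. Moreover, $\sum_{m\le n/2}1/(m\log(n/m))$ is unbounded in $n$. Hence the coefficient $2$ in Theorem~\ref{thm:main} cannot be replaced by $1$, whatever the running time.

\subsection{The Size of an HMM}
Following \cite{kr08}, an \emph{HMM prior} generates $\xi_t$ as a function of the $t$th productive state of a Markov chain whose transitions do not depend on the data. Let $W_t$ be the number of productive states available in round $t$. The forward algorithm takes time at least $\sum_tW_t$. Related trade-offs for finite-state predictors appear in \cite{mf}.

\begin{theorem}\label{thm:hmm}
Let $n\ge2$ and $\delta\ge0$. If an HMM prior has excess at most $\delta$ at sample size $n$ for all $m\le n/2$, then $\sum_{t\le n}W_t=\Omega\bigl(Kn^{3/2}/\sqrt{1+\delta}\bigr)$.
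\end{theorem}
\begin{proof}
Constant sequences have positive probability, so $W_t\ge K$. Let $\pi$ be the equal mixture of the given prior and $\pi_1$. This at most doubles each $W_t$, and from now on $W_t$ refers to $\pi$. Put $\bar W:=\frac1n\sum_{t\le n}W_t$, which we may assume to be finite.

Draw $\alpha$ uniformly from $[\frac14,\frac13]$, and draw $\xi^n$ from the corresponding $\pi_\theta$. Put $X:=\log(\pi_\theta(\xi^n)/\pi(\xi^n))$. If $m\le n/2$ then $X\le\delta+\log2$, since $\pi_\theta(\xi^n)\le1/N(n,m)$. The event $m>n/2$ has exponentially small probability, and always $X\le n\log2$. Hence $\mathrm EX\le\delta+O(1)$.

Now fix $t$ and $L$, and let $Y:=(\xi_{t+1},\ldots,\xi_{t+L})$. Let $W_t(k)$ be the number of states in round $t$ that produce $k$, and let $Q_k$ be the uniform average of the laws of $Y$ given these states. Then $\pi(Y|\xi^t)\le W_t(\xi_t)Q_{\xi_t}(Y)$. The expert $\xi_t$ is uniform and independent of $\alpha$, so Jensen's inequality gives
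\[
\mathrm E\log\frac{\pi_\theta(Y|\xi^t)}{\pi(Y|\xi^t)}\ge I(\alpha;Y|\xi_t)-\log\frac{W_t}K\ge\tfrac12\log L-c-\log\frac{W_t}K
\]
for a constant $c$. The second inequality is the usual bound on mutual information: the switching frequency estimates $\alpha$ with mean squared error at most $1/(4L)$, so the conditional differential entropy of $\alpha$ is at most $-\frac12\log L+O(1)$.

Suppose $L\le n/2$. Take $\lfloor n/L\rfloor-1\ge n/(3L)$ values of $t$ spaced $L$ apart. For some choice of the first value in $\{1,\ldots,L\}$, the average of their $W_t$ is at most $3\bar W$. We apply the chain rule, drop the nonnegative contributions of the two ends, and use concavity of the logarithm:
\[
\mathrm EX\ge\bigl(\lfloor n/L\rfloor-1\bigr)\Bigl(\tfrac12\log L-c-\log\frac{3\bar W}K\Bigr).
\]
Choose $L=\lceil C(\bar W/K)^2\rceil$, with the constant $C$ so large that the second factor is at least $1$. Then either $L>n/2$ or $n/(3L)\le\delta+O(1)$. In both cases $\bar W=\Omega(K\sqrt{n/(1+\delta)})$.
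\end{proof}

An HMM prior with the guarantee of Theorem~\ref{thm:main} thus needs $\Omega(Kn^{3/2}/\sqrt{\log n})$ states. The grids of \cite{mj,re} are nearly optimal among such priors.

\section{Extension to Early Switches}\label{sec:ext}
The bound \eqref{eq:switch} stops growing after the last switch. We obtain the same property by adding a stable band as in \cite{kr08}.

\begin{proposition}
Tournament share can be modified, at an additional cost of $O(K)$ per round, so that the following holds for all $n$. If $\xi^n$ has $m$ blocks, its last switch follows round $t_m$, and $2\le m\le t_m/2$, then the overhead is at most
\[
\log N(t_m+1,m)+2\log m+4\log\log t_m+O(1).
\]
The same is true of lazy share, with the additional term $O(m(m/t_m)^{1/6})$.
\end{proposition}
\begin{proof}
For $t\ge0$ put $\omega(t):=\log2/\log(t+2)-\log2/\log(t+3)$. Give this weight to the strategy that follows our algorithm $P$ for $t$ rounds and then follows a uniformly chosen expert forever. The mixture assigns probability $P(x^n)\log2/\log(n+2)+|y_n|$ to the data, where $y_0=0$ and
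\[
y_{t+1}(k)=\bigl(y_t(k)+\omega(t)P(x^t)/K\bigr)P_k(x_{t+1}|x^t).
\]
This gives the running time. For the loss, keep only the term for $t=t_m$ and the final expert. Apply Theorem~\ref{thm:main} or~\ref{thm:lazy} to $\xi^t$, which has $m-1$ blocks. Then use $-\log\omega(t)=\log t+2\log\log t+O(1)$ and $tK\,N(t,m-1)\le2m\,N(t+1,m)$.
\end{proof}

For $m=1$ the overhead is $\log K+O(1)$, and for $m>t_m/2$ it is $m\log K+O(m)$ by \eqref{eq:crude}. So the bound for the modified lazy share never exceeds \eqref{eq:switch} by more than a constant, and it is smaller by at least $m\log m-O(m)$. The running time is still $O(nK)$.

\section{Conclusion}
The switching rate can be learned with nearly minimax overhead in amortised time $O(K+\log^4n)$ per round, where earlier methods took about $K\sqrt n$. In amortised time $O(K)$ per round, the additional cost per switch tends to zero with the switching frequency.

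Our guarantees, like \eqref{eq:switch}, are relative to individual expert sequences. Universal share and its discretisations also compete with the likelihood of the best fixed share mixture, which we do not claim. Tournament share still stores about $K\sqrt n$ numbers, up to logarithmic factors, and we have not optimised the constants. We do not know whether the bound of Theorem~\ref{thm:main} can be attained in time $O(nK)$ when $K$ is small.

\end{document}
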